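# AN INFEASIBLE-START METHOD AND INFEASIBILITY DETECTORS OF DOUBLY LOGARITHMIC COMPLEXITY FOR POLYNOMIALLY TAME BARRIERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present an infeasible-start primal-dual path-following method for conic problems. It accesses the cone only through the gradient and Hessian of a logarithmically homogeneous $\nu$-self-concordant barrier $F$. Let $L=2+\ln\frac{\nu}{\epsilon\rho_f}$, where $\rho_f$ is the feasibility measure of Nesterov, Todd and Ye. For every barrier the method attains their estimate of $O(\sqrt\nu L)$ iterations for finding an $\epsilon$-solution of an $\epsilon$-perturbation of a strictly feasible problem. If $F'$ is definable in a polynomially bounded o-minimal structure, the same method needs at most $C_F\ln L$ iterations. This case includes the usual barriers for hyperbolicity cones and for power cones with real exponents. The constant $C_F$ may be large, but it depends on the barrier alone. Neither strict complementarity nor nondegeneracy is assumed.

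For an analytic barrier whose central path lies on an algebraic curve, the constant is polynomial in the dimension, in $\nu$ and in the degree of the curve. For an arbitrary o-minimal structure we obtain $C_FL/\ln L$ iterations. Corresponding estimates hold for computing exact certificates of strict primal or dual infeasibility. All results are in exact real arithmetic.

## 1 Introduction

Nesterov, Todd and Ye [17] showed that a conic problem can be solved from an infeasible starting point by moving to infinity in a shifted homogeneous primal-dual set. For a strictly feasible problem their methods produce an $\epsilon$-solution in $O(\sqrt\nu\ln\frac{\nu}{\epsilon\rho_f})$ iterations. For a strictly infeasible problem with data of order one, their path-following methods produce an exact certificate in $O(\sqrt\nu\ln\frac{\nu}{\rho})$ iterations, where $\rho$ is an infeasibility measure. Later work removed the need for the conjugate barrier (Skajaa and Ye [22], Papp and Varga [19]), treated non-conic formulations (Karimi and Tunçel [10]), and obtained exactly feasible output (Nesterov [15]). These estimates remain linear in $\ln\frac1\epsilon$.

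Faster convergence is known in special situations. For linear programming, Allamigeon et al. [1] bound the number of iterations by a function of the dimension. Local superlinear convergence was proved for strictly complementary semidefinite problems by Luo, Sturm and Zhang [11], and for hyperbolicity cones under additional assumptions by Nesterov and Tunçel [18]. In the absence of strict complementarity, expansions of the central path in fractional powers have been used for linear complementarity problems [23] and for semidefinite problems [2, 13]. Outside the interior-point framework, Renegar [20] approximates solutions of explicitly given semialgebraic problems with a doubly logarithmic dependence on the accuracy.

Our aim is to improve the dependence on $\epsilon$, $\rho_f$ and $\rho$ in the estimates of [17], globally and for cones that need have no symmetry. Call a barrier *tame* if its gradient is definable in an o-minimal structure, and *polynomially tame* if this structure can be taken polynomially bounded. Let $L$ stand for the logarithm in either estimate of [17]. We construct one method, which is told nothing about $F$ except $\nu$ and its first two derivatives at query points, with all of the following bounds (Theorem 5).

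| Assumption | Number of iterations |
|---|---|
| any barrier | $O(\sqrt\nu\,L)$ |
| tame barrier | $C_F\,L/\ln L$ |
| polynomially tame barrier | $C_F\ln L$ |
| analytic barrier, central path on an algebraic curve of degree $D$ | $(n\nu D)^{O(1)}\ln L$ |

Here $n$ is the dimension of the cone, and $C_F$ is independent of the data and of the starting point. In particular, for a polynomially tame barrier the path parameter grows doubly exponentially, at a rate that is uniform over all problems, including ill-posed ones. We know of no earlier interior-point estimate of this kind for nonsymmetric cones. For irrational exponents, or for a barrier given by an oracle, the algebraic algorithms of [20] do not apply.

The gain concerns the accuracy and the condition measures only. We have no explicit bound on $C_F$ in general, and $D$ may be exponential in $n$. For a barrier that is not tame we claim nothing beyond the estimate of [17]. We do not consider bit complexity.

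The method rests on the following observation. Sample the central path at geometrically spaced parameters. Any $n+2$ consecutive chords are linearly dependent, and for a tame barrier the coefficients of the dependence are almost constant away from a bounded number of places. The error made by freezing these coefficients is a small combination of chords. It is therefore small in the *local* norm, however ill-conditioned that norm may be. Thus a linear recurrence fitted to a few iterates predicts the path far ahead.

Several ingredients are borrowed. Extrapolation of barrier trajectories goes back to Fiacco and McCormick [7]. Fitting a recurrence to successive differences is the idea of Prony's method and of minimal polynomial extrapolation [4], and the fit is regularized as in [21]. O-minimality was applied to the convergence of central paths in [8], and degree bounds to their curvature in [5].

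Section 2 recalls the model of [17], and Section 3 collects estimates for Newton steps. The method is described and analyzed in Section 4. We derive the efficiency estimates for tame barriers in Section 5 and for algebraic central paths in Section 6. Section 7 converts them into bounds for solutions and detectors. Two facts about linear recurrences are proved in an appendix. Constants hidden in $O(\cdot)$ are absolute.

## 2 The shifted feasible set and its central path

Let $K\subset\mathbb R^n$ be a closed pointed convex cone with nonempty interior, and let $K^*$ be its dual. We consider the pair

$$\text{(P)}\quad\min\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad \text{(D)}\quad\max\{\langle b,y\rangle: A^Ty+s=c,\ s\in K^*\},$$

where $A\in\mathbb R^{m\times n}$. We keep the standing assumption of [17].

**Assumption 1** *The rows of $A$ together with $c^T$ are linearly independent, and $b\ne0$.*

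In particular $1\le m<n$. Let $F$ be a $\nu$-self-concordant logarithmically homogeneous barrier for $K$. Put $\|u\|_x=\langle F''(x)u,u\rangle^{1/2}$, and let $\|\cdot\|_x^*$ be the dual norm. We use the following standard facts [14, 16].

Let $x\in\operatorname{int}K$ and $r=\|u\|_x$. If $r<1$, then $x+u\in\operatorname{int}K$, the norms at $x$ and $x+u$ agree within a factor $1/(1-r)$, and

$$\|F'(x+u)-F'(x)-F''(x)u\|_x^*\le\frac{r^2}{1-r},\qquad \|F'(x+u)-F'(x)\|_x^*\le\frac r{1-r}.\tag{2.1}$$

Whenever $x+u\in\operatorname{int}K$,

$$\langle F'(x+u)-F'(x),u\rangle\ge\frac{r^2}{1+r}.\tag{2.2}$$

Further, $\|x\|_x=\|F'(x)\|_x^*=\sqrt\nu$, $\langle -F'(x),x\rangle=\nu$, and

$$\|u\|_x\le\langle-F'(x),u\rangle\quad(u\in K),\qquad\|v\|_x^*\le\langle v,x\rangle\quad(v\in K^*),\tag{2.3}$$

$$\|v+F'(x)\|_x^*<1\ \Longrightarrow\ v\in\operatorname{int}K^*.\tag{2.4}$$

Fix $x_0\in\operatorname{int}K$ and put $s_0=-F'(x_0)$, $\tau_0=\kappa_0=1$ and $y_0=0$. Another choice of $y_0$ would only translate $y$. The equations of the shifted model of [17] are

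$$\begin{aligned}A(x-x_0)&=(\tau-1)b,\\ A^Ty+s-s_0&=(\tau-1)c,\\ \langle c,x-x_0\rangle-\langle b,y\rangle+\kappa&=1.\end{aligned}\tag{2.5}$$

Write

$$\bar x=(x;\tau),\quad\bar s=(s;\kappa),\quad z=(\bar x,\bar s),\quad N=n+1,\quad\bar\nu=\nu+1.$$

The cone $\bar K=K\times\mathbb R_+$ has the barrier $\bar F(\bar x)=F(x)-\ln\tau$ with parameter $\bar\nu$. In (2.5) the vector $y$ is determined by $z$, so we usually omit it.

Let $\mathcal A$ be the affine space of all $z$ satisfying (2.5), and let $M=\mathcal A-\mathcal A$. The first equation leaves $N-m$ degrees of freedom for $\bar x$, and $\bar x$ and $y$ determine $\bar s$. Together with the skew-symmetry of the system, this gives

$$\dim M=N,\qquad\langle v,u\rangle=0\quad\text{for all }(u,v)\in M.\tag{2.6}$$

The *shifted feasible set* is $\mathcal F=\mathcal A\cap(\bar K\times\bar K^*)$. By Theorem 1 of [17], for every $\mu>0$ there is a point $z(\mu)\in\mathcal A$ with

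$$\bar x(\mu)\in\operatorname{int}\bar K,\qquad\bar s(\mu)=-\mu\bar F'(\bar x(\mu)).\tag{2.7}$$

It is unique by (2.2) and (2.6). These points form the *central path*. The starting point is $z(1)$, and we follow the path as $\mu\to\infty$.

## 3 Proximity measure and Newton steps

For $z\in\mathcal A$ define

$$\eta(z,\mu)=\|\bar s/\mu+\bar F'(\bar x)\|_{\bar x}^*,$$

with $\eta=\infty$ if $\bar x\notin\operatorname{int}\bar K$; the oracle is assumed to report this case. By (2.4), $\eta<1$ implies $z\in\mathcal F$. The *Newton step* for the parameter $\mu$ replaces $z$ by $z^+=z+(u,v)$, where

$$(u,v)\in M,\qquad v/\mu+\bar F''(\bar x)u=-\bar s/\mu-\bar F'(\bar x).\tag{3.1}$$

This measure and this step are those used in [19, 22]. We also introduce the norms

$$\|(u,v)\|_{\bar x,\mu}=\big(\|u\|_{\bar x}^2+(\|v\|_{\bar x}^*/\mu)^2\big)^{1/2},\qquad\|\cdot\|_\mu=\|\cdot\|_{\bar x(\mu),\mu}.$$

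By (2.6),

$$\|v/\mu+\bar F''(\bar x)u\|_{\bar x}^*=\|(u,v)\|_{\bar x,\mu}\quad\text{on }M.\tag{3.2}$$

Since $\dim M=N$, the system (3.1) has exactly one solution. The next lemma is routine.

**Lemma 1** *Let $z\in\mathcal A$ and $\eta=\eta(z,\mu)$.*

1. *If $\eta\le1/4$, then $\eta(z^+,\mu)\le2\eta^2$.*
2. *If $\mu'\ge\mu$, then $\eta(z,\mu')\le\eta+(\mu'/\mu-1)\sqrt{\bar\nu}$.*
3. *If $\eta\le1/10$, then $\|z-z(\mu)\|_\mu\le3\eta$, and $\|\cdot\|_{\bar x,\mu}$ and $\|\cdot\|_\mu$ agree within a factor $9/8$.*
4. *If $r=\|z-z(\mu)\|_\mu\le1/10$, then $\eta\le3r$.*

**Proof:**
1. By (3.2), $\|u\|_{\bar x}\le\eta$. The new residual is $\bar F'(\bar x+u)-\bar F'(\bar x)-\bar F''(\bar x)u$. By (2.1), its norm at the new point is at most $\eta^2/(1-\eta)^2$.

2. The residual for $\mu'$ equals $\frac\mu{\mu'}(\bar s/\mu+\bar F'(\bar x))+(1-\frac\mu{\mu'})\bar F'(\bar x)$.

3. Put $u=\bar x-\bar x(\mu)$. By (2.6) and (2.7),
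$$\langle\bar F'(\bar x)-\bar F'(\bar x(\mu)),u\rangle=\langle\bar F'(\bar x)+\bar s/\mu,u\rangle\le\eta\|u\|_{\bar x}.$$
Hence (2.2) gives $\|u\|_{\bar x}\le\eta/(1-\eta)\le1/9$, which proves the comparison of norms. By (2.1), $\|\bar s-\bar s(\mu)\|_{\bar x}^*/\mu\le\eta+\frac54\eta$. Finally, $\frac98\big((\frac{10}9)^2+(\frac94)^2\big)^{1/2}<3$.

4. By (2.1), $\eta\le\big(r+\frac r{1-r}\big)/(1-r)\le3r$. □

Let

$$\theta=1+\frac1{20\sqrt{\bar\nu}},\qquad\mu_j=\theta^j,\qquad w_j=z(\mu_{j+1})-z(\mu_j).$$

We call the vectors $w_j\in M$ *chords*. A *short step* from a point $z_j$ with $\eta(z_j,\mu_j)\le1/20$ is one Newton step for $\mu_{j+1}$. By parts 1 and 2 of the lemma, its result satisfies $\eta(z_{j+1},\mu_{j+1})\le1/20$.

**Corollary 1** *If $\mu\le\mu'\le\theta\mu$, then $\|\cdot\|_\mu$ and $\|\cdot\|_{\mu'}$ agree within a factor $2$. Moreover,*

$$\|w_{k+j}\|_{\mu_k}\le2^j\qquad(j\ge0).\tag{3.3}$$

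**Proof:**
Part 2 of Lemma 1 gives $\eta(z(\mu),\mu')\le1/20$. By part 3, the norms agree within a factor $\frac98\theta\le2$, and $\|z(\mu')-z(\mu)\|_{\mu'}\le3/20$. Thus $\|w_k\|_{\mu_k}\le1$ for all $k$, and (3.3) follows. □

## 4 An infeasible-start method with a recurrence predictor

Let $E$ be the shift operator on sequences. For a polynomial $q(X)=\sum q_iX^i$ we write $q(E)w_j=\sum_iq_iw_{j+i}$. We denote by $\|q\|_1$ and $\|q\|_2$ the norms of its vector of coefficients.

### 4.1 The scheme

The method keeps a *window* of points $z_k,\dots,z_{k+2N}\in\mathcal A$, where $z_j$ approximates $z(\mu_j)$, and a trial length $R$. Put

$$R_0=8N^2,\qquad\ell=\lceil\log_2(32NR_0)\rceil.$$

**Initialization.** Take $R_0+2N$ short steps from $z(1)$. Set $k=R=R_0$.

**Cycle.**

1. *Correct.* Set $p=32NR$ and $\varepsilon=2^{-p}$. Apply $\ell$ Newton steps to each $z_j$ in the window, with the parameter $\mu_j$.

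2. *Fit.* With $\tilde w_j=z_{j+1}-z_j$, find the monic polynomial $q$ of degree $N$ that minimizes
$$\sum_{j=k}^{k+N-1}\|q(E)\tilde w_j\|_{\bar x_k,\mu_k}^2+\varepsilon^2\|q\|_2^2.\tag{4.1}$$

3. *Predict.* Define $\hat z_j$, $j\ge k$, by
$$\hat z_j=z_j\quad(k\le j\le k+N),\qquad(E-1)q(E)\hat z_j=0\quad(j\ge k).\tag{4.2}$$
Compute only the points $\hat z_{k+R},\dots,\hat z_{k+R+2N}$.

4. *Update.*
   - (A) If all these points satisfy $\eta(\hat z_j,\mu_j)\le2^{-R}$, *accept* them as the new window. Set $k:=k+R$ and then $R:=2R$.
   - (B) Otherwise, if $R>R_0$, keep the corrected window and set $R:=R/2$.
   - (C) Otherwise, take $R_0$ short steps from $z_{k+2N}$, keep the last $2N+1$ points, and set $k:=k+R_0$.

Problem (4.1) is a linear least-squares problem in $N$ unknowns. In step 3 we have $\hat z_{k+j}=r_j(E)z_k$, where $r_j$ is the remainder of $X^j$ modulo $(X-1)q(X)$. Since $r_j(1)=1$, the predicted points lie in $\mathcal A$.

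By an *iteration* we mean a Newton step, an evaluation of $\eta$, or a fit. Each requires one call to the oracle for $F'$ and $F''$, and $O(n^3)$ arithmetic operations. A cycle contains $O(R_0)$ iterations. Computing the remainders and the scalar powers by repeated squaring adds $O(n^3+n^2\ln R)$ operations per cycle, and $R\le k$ throughout.

At the start of each cycle, the points of the window satisfy

$$\eta(z_j,\mu_j)\le\tfrac1{20},\qquad2\eta(z_j,\mu_j)\le2^{-R/R_0}.$$

Indeed, this holds after short steps, because then $R=R_0$. It is preserved in case (B), and it follows from the test in case (A). A Newton step replaces $2\eta$ by at most its square. Therefore, after step 1,

$$\eta(z_j,\mu_j)\le\varepsilon\qquad(k\le j\le k+2N).\tag{4.3}$$

For $\mu\ge16$, let $T(\mu)$ be the number of iterations made until the method has a point $z_j$ with $\mu_j\ge\mu$ and $\eta(z_j,\mu_j)\le1/20$. Put

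$$k_*=\lceil\ln\mu/\ln\theta\rceil=O(\sqrt\nu\ln\mu).$$

**Theorem 1** *For every barrier, $T(\mu)=O(\sqrt\nu\ln\mu)$.*

**Proof:**
If $k_*\le R_0+2N$, then $T(\mu)\le k_*$. Otherwise, at most $k_*/R_0$ cycles of types (A) and (C) start with $k<k_*$. Each halving of $R$ undoes an earlier doubling, so cycles of type (B) are no more numerous than those of type (A). Hence $T(\mu)=O(k_*)$. □

### 4.2 Acceptance of a prediction

**Definition 1** *The central path is* $p$-recurrent at $k$ *if there is a real polynomial $g$ of degree at most $N$ with $\|g\|_1=1$ such that*

$$\|g(E)w_j\|_{\mu_j}\le2^{-p}\qquad(k\le j\le k+p).$$

The leading coefficient of $g$ may be tiny, and the chords in the window may be almost dependent. The fitted polynomial $q$ therefore need not resemble $g$. The next result shows that this does no harm.

**Theorem 2** *If the central path is $32NR$-recurrent at $k$, then a cycle that starts with the values $k$ and $R$ accepts its prediction.*

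**Proof:**
Renumber the sequences so that $k=0$, and write $\|\cdot\|$ for the norm at the first central point of the window. Put $\Gamma=2^N\ge4$.

For $j\le p$, Corollary 1 gives $\|g(E)w_j\|\le2^j\varepsilon$. For $j>p$ it gives $\|g(E)w_j\|\le2^{j+N}\le\Gamma4^j\varepsilon$. The last bound thus holds for all $j\ge0$. By Lemma 4 of the appendix there is a monic polynomial $q_*$ of degree $N$ with

$$\|q_*\|_1\le\Gamma^4,\qquad\|q_*(E)w_j\|\le\Gamma^84^j\varepsilon\quad(j\ge0).\tag{4.4}$$

We first estimate the fit. By (4.3), Lemma 1 and Corollary 1,

$$\|z_j-z(\mu_j)\|\le3\Gamma^2\varepsilon\quad(j\le2N),\qquad\|\tilde w_j-w_j\|\le\Gamma^4\varepsilon\quad(j<2N).\tag{4.5}$$

Hence $\|q_*(E)\tilde w_j\|\le\Gamma^{10}\varepsilon$ for $j<N$. The norm in (4.1) agrees with $\|\cdot\|$ within a factor $2$. The value of (4.1) at $q_*$ is therefore at most

$$(4N\Gamma^{20}+\Gamma^8)\varepsilon^2\le\Gamma^{22}\varepsilon^2.$$

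Since $q$ is the minimizer, $\|q\|_2\le\Gamma^{11}$ and $\|q(E)\tilde w_j\|\le2\Gamma^{11}\varepsilon$ for $j<N$. Using (4.5) again, we get

$$\|q\|_1\le\Gamma^{12},\qquad\|q(E)w_j\|\le\Gamma^{17}\varepsilon\quad(j<N).\tag{4.6}$$

Next we extend the last estimate beyond the window. Put $B=\Gamma^{12}$ and $a=\Gamma^{22}\varepsilon$. Polynomials in $E$ commute, so by (4.4) and (4.6)

$$\|q_*(E)\,q(E)w_j\|\le\|q\|_1\Gamma^84^{j+N}\varepsilon\le aB^j.$$

Lemma 5 of the appendix, applied to $q_*$ and the sequence $q(E)w_j$, yields

$$\|q(E)w_j\|\le aB^j\qquad(j\ge0).$$

Now let $\hat w_j=\hat z_{j+1}-\hat z_j$. By (4.2), $q(E)\hat w_j=0$ for all $j\ge0$, and $\hat w_j=\tilde w_j$ for $j<N$. Applying Lemma 5 to $q$ and the sequence $w_j-\hat w_j$, we obtain $\|w_j-\hat w_j\|\le aB^j$. Summation gives

$$\|\hat z_j-z(\mu_j)\|\le a\Big(1+\sum_{i<j}B^i\Big)\le aB^j.$$

For $j\le R+2N\le2R$ it follows that

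$$3\|\hat z_j-z(\mu_j)\|_{\mu_j}\le3\cdot2^jaB^j\le\Gamma^{23+13j}\varepsilon\le2^{27NR-32NR}\le2^{-R},$$

where we used $R\ge R_0\ge23$. By part 4 of Lemma 1, the test in (A) is passed. □

### 4.3 Counting the cycles

The method does not know where the path is recurrent. Doubling and halving make this knowledge unnecessary.

**Lemma 2** *Let $\Sigma\subset\mathbb R$ be a finite set containing $0$, let $H\ge1$, and let $h$ be one of the functions $h(u)=u/H$ and $h(u)=\ln(1+u)/H$. Suppose that the path is $32NR$-recurrent at $k$ for all positive integers $k,R$ with $R\le h(\operatorname{dist}(k,\Sigma))$. Then, respectively,*

$$T(\mu)=O\big(N^2H|\Sigma|\ln k_*\big)\qquad\text{or}\qquad T(\mu)=O\big(N^2H|\Sigma|\,k_*/\ln k_*\big).$$

**Proof:**
Put $h_k=h(\operatorname{dist}(k,\Sigma))$. This is a 1-Lipschitz function of $k$. By Theorem 2, a rejection implies $R>h_k$. We claim that every cycle starts with $R\ge h_k/2$.

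Initially $h_k\le k=R$. After (A), the new value of $h_k$ is at most $3R$ and the new length is $2R$. After (B), the new length is $R/2>h_k/2$. After (C), the new value of $h_k$ is less than $2R_0$. This proves the claim.

Consider the cycles of types (A) and (C) that start with $k<k_*$. At most $2|\Sigma|$ of them have $\operatorname{dist}(k,\Sigma)<1$. Those with $2^i\le\operatorname{dist}(k,\Sigma)<2^{i+1}$ start in a union of $2|\Sigma|$ intervals of length $2^i$, and each advances $k$ by at least $h(2^i)/2$. Since $h(u)\le u$ and $\operatorname{dist}(k,\Sigma)<k_*$, their total number is

$$O\Big(|\Sigma|\sum_{0\le i\le\log_2k_*}\frac{2^i}{h(2^i)}\Big).$$

The sum is $O(H\ln k_*)$ in the first case and $O(Hk_*/\ln k_*)$ in the second. Cycles of type (B) at most double the count, and each cycle contains $O(N^2)$ iterations. □

## 5 Efficiency estimates, I: tame barriers

A *structure* on the real field is a collection of subsets of the spaces $\mathbb R^l$, called *definable* sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. A map is definable if its graph is. The structure is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. It is *polynomially bounded* if every definable function of one variable is bounded by a power of its argument near $+\infty$.

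We use three basic properties of o-minimal structures [6].

- A definable family of nonempty sets has a definable selection.
- A definable function of one variable is piecewise $C^1$, and piecewise constant or strictly monotone.
- The number of pieces is bounded uniformly over any definable family of such functions.

**Definition 2** *The barrier $F$ is* tame *if the map $F':\operatorname{int}K\to\mathbb R^n$ is definable in an o-minimal structure. It is* polynomially tame *if the structure can be chosen polynomially bounded.*

The condition concerns the gradient, so the outer logarithms in a barrier do not matter. Every barrier with a semialgebraic gradient is polynomially tame. This covers the barrier $-\ln f$ of the hyperbolicity cone of a hyperbolic polynomial $f$ [9].

The real power functions generate a polynomially bounded o-minimal structure [12]. The usual barriers for power cones with arbitrary real exponents are therefore polynomially tame. So are all barriers obtained from these examples by sums, linear substitutions and conjugation.

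The exponential function generates an o-minimal structure [24]. Hence the usual barriers for the exponential and relative entropy cones are tame.

**Theorem 3** *If $F$ is tame, there is a constant $C_F$ such that, for all data $A,b,c$ satisfying Assumption 1, all $x_0\in\operatorname{int}K$ and all $\mu\ge16$,*

$$T(\mu)\le C_F\frac{\ln\mu}{\ln\ln\mu}.$$

*If $F$ is polynomially tame, then $C_F$ can be chosen so that*

$$T(\mu)\le C_F\ln\ln\mu.$$

**Proof:**
There are finitely many possible values of $m$, so we may fix one. Let $\omega=(A,b,c,x_0)$ range over the definable set of admissible data. By (2.7), $z(\mu)$ is a definable function of $(\omega,\mu)$. The $N+1$ vectors $z(\theta^{i+1}\mu)-z(\theta^i\mu)$, $0\le i\le N$, lie in the $N$-dimensional space $M$. We can thus select definable functions $g_i(\omega,\mu)$ with

$$\sum_{i=0}^Ng_i(\omega,\mu)\big[z(\theta^{i+1}\mu)-z(\theta^i\mu)\big]=0,\qquad\sum_{i=0}^N|g_i(\omega,\mu)|=1.\tag{5.1}$$

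Call an interval *regular* for $\omega$ if, on this interval, each $g_i(\omega,\cdot)$ is $C^1$ and each function $\mu\,\partial g_i/\partial\mu$ is monotone and has constant sign. For every $\omega$, the half-line $(0,\infty)$ is cut into regular open intervals by finitely many points, and their number is bounded in terms of $F$ alone. Let $\Sigma$ consist of $0$ and of the logarithms of these points to the base $\theta$.

For $r>1$ define

$$\psi(r)=\sup\Big\{\Big|\mu\frac{\partial g_i}{\partial\mu}(\omega,\mu)\Big|:\ [\mu/r,r\mu]\text{ is regular for }\omega\Big\},$$

where the supremum is over all $\omega$, $\mu$ and $i$. The function $\psi$ is definable and independent of the data. By monotonicity, $|\mu\,\partial g_i/\partial\mu|$ is at least its value at $\mu$ throughout one of the intervals $[\mu/r,\mu]$ and $[\mu,r\mu]$. Since $|g_i|\le1$, integration over that interval gives

$$\psi(r)\le2/\ln r.\tag{5.2}$$

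In a polynomially bounded structure this estimate improves itself. By (5.2), either $\psi$ vanishes for large $r$, or $1/\psi$ is eventually continuous and increases strictly to infinity. In the latter case its inverse is definable, and hence bounded by a power. In both cases there are $\alpha>0$ and $r_0$, depending only on $F$, with

$$\psi(r)\le r^{-\alpha}\qquad(r\ge r_0).\tag{5.3}$$

Now fix $\omega$ and positive integers $k,R$. Put $p=32NR$ and $u=\operatorname{dist}(k,\Sigma)$, and suppose that $u\ge4p$. For every real $t\in[k,k+p]$ the interval $[\theta^{t-u/2},\theta^{t+u/2}]$ is regular. As $\ln\theta\le1$, we obtain

$$|g_i(\omega,\mu_j)-g_i(\omega,\mu_k)|\le p\,\psi(\theta^{u/2})\qquad(k\le j\le k+p).$$

Let $g(X)=\sum_ig_i(\omega,\mu_k)X^i$. Subtracting (5.1) at $\mu_j$ and using (3.3), we find

$$\|g(E)w_j\|_{\mu_j}\le2^{N+1}p\,\psi(\theta^{u/2})\le4^p\,\psi(\theta^{u/2}).$$

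Hence the path is $p$-recurrent at $k$ provided that

$$u\ge4p,\qquad\psi(\theta^{u/2})\le8^{-p}.\tag{5.4}$$

By (5.2), the conditions (5.4) hold whenever $R\le\ln(1+u)/H$, for a suitable $H$ depending on $N$ and $\nu$. Under (5.3) they hold whenever $R\le u/H$, for a suitable $H$ depending on $F$. Both estimates now follow from Lemma 2, because $\ln\mu\le k_*=O(\sqrt\nu\ln\mu)$. □

## 6 Efficiency estimates, II: algebraic central paths

The constant of Theorem 3 can be made explicit when the path is algebraic. The dependence (5.1) involves $N+2$ different points of the curve, and its degree can be much larger than that of the curve. We therefore work with a differential equation instead.

**Theorem 4** *Suppose that $F$ is real analytic and that $\{(\mu,z(\mu)):\mu>0\}$ lies on a complex algebraic curve of degree at most $D$. Then, for $\mu\ge16$,*

$$T(\mu)\le(n\nu D)^{O(1)}\ln\ln\mu.$$

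**Proof:**
Put $t=\ln\mu$, $\partial=d/dt$, $\delta=\ln\theta$, and $\dot z(t)=\partial z(e^t)$. The letter $\Theta$ denotes quantities bounded by $\exp((n\nu D)^{O(1)})$; its value may change from line to line.

*Step 1: a differential equation.* By (3.2) and the implicit function theorem, the path is analytic. It therefore lies on one irreducible component of the curve, and it lifts to the compact Riemann surface $\mathcal X$ of that component. The genus of $\mathcal X$ is at most $(D-1)(D-2)/2$. The parameter $\mu$ and the coordinates of $z$ are meromorphic on $\mathcal X$, and their pole divisors are bounded by one effective divisor $Y$ of degree at most $D$.

The form $d\mu/\mu$ has at most $2D$ poles, all simple. Its zero divisor $Z$ thus has degree at most $D^2$. Since $\partial f=df/(d\mu/\mu)$, induction shows that the coordinates of $\partial^lz$ have pole divisors bounded by $(l+1)(Y+2Z)$.

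Let $f_1,\dots,f_r$ be a basis of the real span of the coordinates of $\dot z$. Since $\dot z\in M$, we have $r\le N$. Let $W_i$ be the Wronskian of $f_1,\dots,f_i$ with respect to $\partial$, and let $W_0=1$. Each $W_i$ is a nonzero meromorphic function on $\mathcal X$ of degree at most $D_1=6N^2D^2$. Put

$$a_i=\frac{\partial W_i}{W_i}-\frac{\partial W_{i-1}}{W_{i-1}},\qquad\mathcal L=(\partial-a_r)\cdots(\partial-a_1).$$

This is the classical Frobenius factorization: $\mathcal Lf$ is the Wronskian of $f_1,\dots,f_r,f$ divided by $W_r$. Hence $\mathcal L\dot z=0$.

Consider the points of $Z$ and the zeros and poles of all $W_i$, omitting those where $\mu\in\{0,\infty\}$. Let $\Sigma$ consist of $0$ and of the values of $\delta^{-1}\ln|\mu|$ at these points. Then $|\Sigma|=O(N^3D^2)$.

*Step 2: the coefficients are almost constant.* Fix $k$, put $t_0=k\delta$ and $U=\delta\operatorname{dist}(k,\Sigma)$, and assume that $U\ge4$. Over the annulus $|\ln|\mu|-t_0|<U$, the map $\mu$ is an unramified covering with at most $D$ sheets. The lifted path therefore extends holomorphically to the strip $|\operatorname{Re}t-t_0|<U$. The extension has period $2\pi\sqrt{-1}\,\varpi$ for an integer $1\le\varpi\le D$, and it is injective on each disc of radius one.

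On a unit disc in the strip, $W_i$ has no zeros or poles. It is either constant or takes each value at most $D_1$ times. Thus the image of a branch of $\ln W_i$ contains no disc of radius greater than $\pi(D_1+1)$. By Bloch's theorem, the image of a function holomorphic on a unit disc contains a disc whose radius is an absolute constant times the modulus of the derivative at the center. We conclude that

$$|a_i(t)|=O(D_1)\qquad(|\operatorname{Re}t-t_0|\le U-1).$$

Expand $a_i$ in a Laurent series in $e^{(t-t_0)/\varpi}$. By Cauchy's estimates, the coefficient with index $l$ is $O(D_1e^{-|l|(U-1)/\varpi})$. Put $\lambda_i=a_i(t_0)$, which is real. Summing the nonconstant terms, we get

$$|a_i(t)-\lambda_i|=O\big(DD_1e^{-U/(4D)}\big)\qquad(|\operatorname{Re}t-t_0|\le U/2).$$

For real $t$ with $|t-t_0|\le U/2-1$, the derivatives of $a_i-\lambda_i$ of order at most $N$ obey the same bound multiplied by $N!$. Let $\mathcal L_0=\prod_i(\partial-\lambda_i)$. Expanding the products, we see that on this interval the coefficients of $\mathcal L$ are bounded by $\Theta$, and

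$$\mathcal L-\mathcal L_0=\sum_{l<r}e_l(t)\,\partial^l,\qquad|e_l(t)|\le\Theta e^{-U/(4D)}.\tag{6.1}$$

*Step 3: derivatives in the local norm.* Differentiating (2.7) and using (3.2), we get $\|\dot z(t)\|_{e^t}=\sqrt{\bar\nu}$. Fix $t\in[t_0,t_0+U/2-2]$ and a linear functional $\phi$ of norm one with respect to $\|\cdot\|_{e^t}$. The function $f=\phi(\dot z)$ satisfies $\mathcal Lf=0$, and $|f|\le2\sqrt{\bar\nu}$ on $[t,t+\delta]$ by Corollary 1.

On an interval $[t,t+\xi]$ with $\xi\le\delta$, Taylor's formula and Markov's inequality for polynomials give

$$S:=\sum_{l<r}\xi^l\max|f^{(l)}|\le(2r)^{O(r)}\big(\max|f|+\xi^r\max|f^{(r)}|\big).$$

The equation $\mathcal Lf=0$ shows that $\xi^r\max|f^{(r)}|\le\Theta\xi S$. We can choose $\xi$ so that this term is absorbed by the left-hand side, with $1/\xi$ again of size $\Theta$. Thus $|f^{(l)}(t)|\le\Theta$ for $l<r$. Since $\phi$ was arbitrary, (6.1) yields

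$$\|\mathcal L_0\dot z(t)\|_{e^t}\le\Theta e^{-U/(4D)}\qquad(t_0\le t\le t_0+U/2-2).\tag{6.2}$$

*Step 4: a recurrence.* Put $g(X)=\prod_{i=1}^r(X-e^{\lambda_i\delta})$. For every smooth $f$,

$$f(t+\delta)-e^{\lambda\delta}f(t)=\int_0^\delta e^{\lambda(\delta-\xi)}(\partial-\lambda)f(t+\xi)\,d\xi.$$

Repeated use of this identity gives

$$g(E)w_j=\int_{[0,\delta]^{r+1}}\exp\Big(\sum_{i=1}^r\lambda_i(\delta-\xi_i)\Big)\,\mathcal L_0\dot z(j\delta+\xi_0+\dots+\xi_r)\,d\xi_0\cdots d\xi_r.$$

Let $p=32NR$ and suppose that $2p\delta\le U/2-2$. By (6.2), Corollary 1 and the bound $|\lambda_i|=O(D_1)$,

$$\|g(E)w_j\|_{\mu_j}\le\Theta e^{-U/(4D)}\qquad(k\le j\le k+p).$$

Since $\|g\|_1\ge1$, normalizing $g$ preserves this bound. The path is thus $p$-recurrent at $k$ if in addition $U\ge4D(p+\ln\Theta)$. As $1/\delta=O(\sqrt\nu)$, all our conditions on $U$ hold when $\operatorname{dist}(k,\Sigma)\ge HR$, for some $H=(n\nu D)^{O(1)}$. Lemma 2 completes the proof. □

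**Corollary 2** *Suppose that $F$ is a real linear combination of logarithms of polynomials that are positive on $\operatorname{int}K$, and let $d$ be the sum of their degrees. Then, for $\mu\ge16$,*

$$T(\mu)\le(n\nu)^{O(1)}(d+2)^{O(n-m)}\ln\ln\mu.$$

**Proof:**
We have $\bar F'=G/f$, where $f$ is a polynomial of degree $d+1$ that is positive on $\operatorname{int}\bar K$, and $G$ is a polynomial map of degree at most $d$. The vector $\bar x$ ranges over an affine space of dimension $N-m$. For such $\bar x$, membership of $z$ in $\mathcal A$ amounts to $N-m$ affine equations.

Substitute $\bar s=-\mu G/f$ in these equations and multiply by $f$. We obtain $N-m$ equations of degree at most $d+2$ in $(\bar x,\mu)$. By (3.2), their Jacobian with respect to $\bar x$ is nonsingular along the path. By Bézout's inequality, $(\bar x(\mu),\mu)$ lies on a curve of degree at most $(d+2)^{N-m}$.

The map $(\bar x,\mu)\mapsto(\mu,z)$ is given by polynomials of degree at most $d+2$ over the common denominator $f$. Theorem 4 therefore applies with $D=(d+2)^{N-m+1}$. □

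For a hyperbolicity cone we have $\nu=d$. The factor multiplying $\ln\ln\mu$ is then polynomial in $n$ and $d$ whenever the number $n-m$ of free variables is fixed.

## 7 Generating the output

Throughout this section $0<\epsilon\le1$, and $z\in\mathcal A$ satisfies $\eta(z,\mu)\le1/20$. The definition of $\eta$ and (2.4) imply

$$0.95\,\mu\le\frac{\langle\bar s,\bar x\rangle}{\bar\nu}\le1.05\,\mu,\qquad\tau\kappa\ge\frac\mu2,\qquad\frac2\mu s+F'(x)\in K^*.\tag{7.1}$$

### 7.1 Solutions and weak detectors

We use the termination criteria (6.3) and (6.13) of [17]. The point $(x,y,s)/\tau$ is an *$\epsilon$-solution* if

$$\max\{1/\tau,\ \langle\bar s,\bar x\rangle/\tau^2\}\le\epsilon.$$

It is then feasible for the perturbed data $b+(Ax_0-b)/\tau$ and $c+(s_0-c)/\tau$, with duality gap at most $\epsilon$. The point $(x,y,s)/\kappa$ gives an *$\epsilon$-certificate* of primal or dual infeasibility if $\kappa\ge\max\{1,\tau\}/\epsilon$. For this notion it is assumed, as in [17], that $3\epsilon(1+\langle c,x_0\rangle)\le1$.

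Define $\beta\ge1$ in three cases as follows.

- *Strictly feasible pair.* Let $(\hat x,\hat y,\hat s)$ be the feasible point of (P) and (D) with $\hat s=-F'(\hat x)$. Put
$$\rho_f=\max\{\alpha:\hat x-\alpha x_0\in K,\ \hat s-\alpha s_0\in K^*\},\qquad\beta=1/\rho_f.$$
By (6.7) and Theorem 9 of [17], $\rho_f\le1$ and $\tau\ge\rho_f\langle\bar s,\bar x\rangle/\bar\nu-1/\rho_f$.

- *Solvable pair.* For optimal solutions $x^*$ and $(y^*,s^*)$ with zero gap, put $\beta=1+\langle s_0,x^*\rangle+\langle s^*,x_0\rangle$. By Theorem 10 of [17], $\kappa\le\beta$.

- *Strongly infeasible pair.* If $\hat s=-A^T\hat y\in K^*$ and $\langle b,\hat y\rangle=1$, put $\beta=1+\langle\hat s,x_0\rangle$. If $\hat x\in K$, $A\hat x=0$ and $\langle c,\hat x\rangle=-1$, put $\beta=1+\langle s_0,\hat x\rangle$. By the same theorem, $\tau\le\beta$.

**Proposition 1** *If $\mu\ge8\bar\nu\beta^2/\epsilon$, then $z$ gives an $\epsilon$-solution in the first two cases and an $\epsilon$-certificate in the third.*

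**Proof:**
In the first two cases, the quoted inequalities and (7.1) give $\tau\ge\mu/(2\beta)$. Hence $1/\tau\le\epsilon$ and $\langle\bar s,\bar x\rangle/\tau^2\le4.2\,\bar\nu\beta^2/\mu\le\epsilon$. In the third case, $\kappa\ge\mu/(2\beta)\ge\beta/\epsilon$. □

### 7.2 Strong detectors

The problem (P) is *strictly infeasible* if some $y$ satisfies $-A^Ty\in\operatorname{int}K^*$ and $\langle b,y\rangle>0$. The problem (D) is strictly infeasible if some $x'\in\operatorname{int}K$ satisfies $Ax'=0$ and $\langle c,x'\rangle<0$. We recall the corresponding measures from Section 7 of [17].

In the first case, $F(x)-\ln\tau$ has a minimizer $(\hat x,\hat\tau)$ subject to the first equation of (2.5), and

$$\rho_p=\max\{\alpha:x_0-\alpha\hat x\in K,\ \alpha\hat\tau\le1\}\le1.$$

In the second case, let $F_*$ be the conjugate barrier. Then $F_*(s)-\ln\tau$ has a minimizer $(\hat s,\hat\tau)$ subject to the second equation of (2.5), and

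$$\rho_d=\max\{\alpha:s_0-\alpha\hat s\in K^*,\ \alpha\hat\tau\le1\}\le1.$$

Let $x_b$ be the solution of $Ax_b=b$ with least norm $\|\cdot\|_{x_0}$. The size of the data, which is treated as a constant in the estimates of [17], enters through

$$\gamma=1+\|c\|_{x_0}^*+\|x_b\|_{x_0}.$$

**Lemma 3** *Suppose that (P) is strictly infeasible and $\rho=\rho_p$, or that (D) is strictly infeasible and $\rho=\rho_d$. Put $\sigma=\bar\nu^2/\rho$. If $\mu\ge4\gamma\sigma^2$, then $y$, respectively $x'=x-x_0-(\tau-1)x_b$, is an exact certificate of strict infeasibility.*

**Proof:**
Consider the primal case. Optimality of $(\hat x;\hat\tau)$ gives $\langle-\bar F'(\hat x;\hat\tau),\bar x\rangle=\bar\nu$. By (2.3), the local norm of $\bar x$ at this point is at most $\bar\nu$, so $\bar\nu(\hat x;\hat\tau)-\bar x\in\bar K$. Consequently $(\bar\nu/\rho)\bar x_0-\bar x\in\bar K$, and

$$\langle s_0,x\rangle+\tau\le\sigma.$$

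In particular, $\|s_0\|_x^*\le\sigma$ and $\|x-x_0\|_{x_0}\le2\sigma$. Both vectors $\|c\|_{x_0}^*s_0\pm c$ belong to $K^*$. Applying (2.3) to each of them, we get $\|c\|_x^*\le\sigma\|c\|_{x_0}^*$. Since $-A^Ty=s-s_0-(\tau-1)c$,

$$\|-A^Ty/\mu+F'(x)\|_x^*\le\frac1{20}+\frac{\gamma\sigma^2}\mu<1.\tag{7.2}$$

By (2.4), $-A^Ty\in\operatorname{int}K^*$. Moreover, $\kappa\ge\mu/(2\sigma)\ge2\gamma\sigma$, and so

$$\langle b,y\rangle=\kappa-1+\langle c,x-x_0\rangle\ge2\gamma\sigma-1-2\sigma\|c\|_{x_0}^*>0.$$

In the dual case, the same argument for the barrier $F_*(s)-\ln\tau$ gives $\langle s,x_0\rangle+\tau\le\sigma$. Hence $\|s-s_0\|_{x_0}^*\le2\sigma$ and $\kappa\ge2\gamma\sigma$. By (2.3) and (7.1),

$$\|x_0\|_x\le\langle-F'(x),x_0\rangle\le2\sigma/\mu,$$

so $x-2\gamma\sigma x_0\in K$. Also $\gamma\sigma x_0-x_0-(\tau-1)x_b\in K$. Adding these two inclusions, we get $x'-\gamma\sigma x_0\in K$, and thus $x'\in\operatorname{int}K$. Finally, (2.5) gives $Ax'=0$ and

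$$\langle c,x'\rangle=\langle s_0-s,x_b\rangle+1-\kappa\le2\sigma\|x_b\|_{x_0}+1-2\gamma\sigma<0.$$

□

In view of (7.2), both certificates can be verified with the primal oracle. The method therefore need not know $\rho_p$ or $\rho_d$.

### 7.3 Complexity of solutions and detectors

We can now state the main result.

**Theorem 5** *Let Assumption 1 hold and let $0<\epsilon\le1$. Consider one of the following tasks.*

- *Find an $\epsilon$-solution of a strictly feasible pair, with $L=2+\ln\frac\nu{\epsilon\rho_f}$.*
- *Find an exact certificate for a strictly infeasible problem (P) or (D), with $L=2+\ln\frac{\nu\gamma}{\rho_p}$ or $L=2+\ln\frac{\nu\gamma}{\rho_d}$, respectively.*
- *Find an $\epsilon$-solution of a solvable pair, or an $\epsilon$-certificate for a strongly infeasible pair, with $L=2+\ln\frac{\nu\beta}\epsilon$.*

*The method of Section 4.1 completes the task within*

1. *$O(\sqrt\nu L)$ iterations, for every barrier;*
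2. *$C_FL/\ln L$ iterations, if $F$ is tame;*
3. *$C_F\ln L$ iterations, if $F$ is polynomially tame;*
4. *$(n\nu D)^{O(1)}\ln L$ iterations, if $F$ is real analytic and $\{(\mu,z(\mu)):\mu>0\}$ lies on an algebraic curve of degree at most $D$.*

*The constant $C_F$ depends only on $F$.*

**Proof:**
By Proposition 1 and Lemma 3, it suffices to reach the parameter $\mu_*=8\bar\nu\beta^2/\epsilon$ or $\mu_*=4\gamma\bar\nu^4/\rho^2$. In each case $\mu_*\ge16$, and $\ln\mu_*$ agrees with $L$ within an absolute constant factor. Apply Theorems 1, 3 and 4. □

The dependence on $\epsilon$ cannot be removed altogether in rational arithmetic. Computing $\sqrt a$ is the conic problem $\max\{x_3:x_1=1,\ x_2=a,\ x_1x_2\ge x_3^2\}$. Approximating $\sqrt a$ to accuracy $\epsilon$ for all $a\in[1,2]$, starting from the constants $0$ and $1$, requires $\Omega(\ln\ln\frac1\epsilon)$ rational operations and comparisons [3]. For a fixed barrier with a rational gradient, our method uses $O(\ln^2L)$ operations in total, including the repeated squarings, with a constant depending on the barrier.

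## Appendix. Two results on linear recurrences

The sequences below take values in a finite-dimensional normed space. The first lemma says that large characteristic roots can be removed from an approximate recurrence for a slowly growing sequence.

**Lemma 4** *Let $\|w_j\|\le2^j$ for $j\ge0$. Let $g$ be a real polynomial of degree at most $N$ with $\|g\|_1=1$, and suppose that $\|g(E)w_j\|\le\alpha4^j$ for $j\ge0$. Then there is a real monic polynomial $q_*$ of degree $N$ such that*

$$\|q_*\|_1\le9^N,\qquad\|q_*(E)w_j\|\le72^N\alpha4^j\quad(j\ge0).$$

**Proof:**
Write $g=c_0\,g_0\,g_1$. Here $c_0$ is a constant, $g_0$ is monic and carries the roots of modulus at most $8$, and $g_1(X)=\prod(1-X/\zeta)$ over the remaining roots $\zeta$. Both factors are real. We have $\|g_0\|_1\le9^N$ and

$$1\le|c_0|\,\|g_0\|_1\|g_1\|_1\le9^N|c_0|.$$

Put $v_j=g_0(E)w_j$. Then $\|g_1(E)v_j\|\le9^N\alpha4^j$. The power series $1/g_1(X)=\sum b_iX^i$ satisfies

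$$\sum|b_i|4^i\le\prod(1-4/|\zeta|)^{-1}\le2^N.$$

Since $\|v_j\|/2^j$ is bounded, absolute convergence justifies the identity $v_j=\sum_ib_i\,g_1(E)v_{j+i}$. Therefore $\|v_j\|\le18^N\alpha4^j$. Take $q_*=X^{N-\deg g_0}g_0$. The shift costs a further factor of at most $4^N$. □

**Lemma 5** *Let $q$ be monic of degree $N$ with $\|q\|_1\le B$. Suppose that $\|v_j\|\le aB^j$ for $0\le j<N$, and that $\|q(E)v_j\|\le aB^j$ for all $j\ge0$. Then $\|v_j\|\le aB^j$ for all $j\ge0$.*

**Proof:**
The absolute values of the nonleading coefficients of $q$ sum to at most $B-1$. By induction,

$$\|v_{j+N}\|\le aB^j+(B-1)aB^{j+N-1}\le aB^{j+N}.$$

□

## References

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh, "Interior point methods are not worse than simplex," arXiv:2206.08810.

[2] S. Basu and A. Mohammad-Nezhad, "On the complexity of analyticity in semi-definite optimization," arXiv:2301.06257.

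[3] N. H. Bshouty, Y. Mansour, B. Schieber and P. Tiwari, "A tight bound for approximating the square root," *Information Processing Letters* 63 (1997).

[4] S. Cabay and L. W. Jackson, "A polynomial extrapolation method for finding limits and antilimits of vector sequences," *SIAM Journal on Numerical Analysis* 13 (1976).

[5] J.-P. Dedieu, G. Malajovich and M. Shub, "On the curvature of the central path of linear programming theory," *Foundations of Computational Mathematics* 5 (2005).

[6] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[7] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, 1968.

[8] L. M. Graña Drummond and Y. Peterzil, "The central path in smooth convex semidefinite programs," *Optimization* 51 (2002).

[9] O. Güler, "Hyperbolic polynomials and interior point methods for convex programming," *Mathematics of Operations Research* 22 (1997).

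[10] M. Karimi and L. Tunçel, "Status determination by interior-point methods for convex optimization problems in domain-driven form," arXiv:1901.07084.

[11] Z.-Q. Luo, J. F. Sturm and S. Zhang, "Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming," *SIAM Journal on Optimization* 8 (1998).

[12] C. Miller, "Expansions of the real field with power functions," *Annals of Pure and Applied Logic* 68 (1994).

[13] A. Mohammad-Nezhad, P. Sampourmahani and T. Terlaky, "Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization," arXiv:2611.07080.

[14] Yu. Nesterov, *Lectures on Convex Optimization*, Springer, 2018.

[15] Yu. Nesterov, "Theorem of alternative for extended homogeneous linear system and its application in conic optimization," arXiv:2603.21500.

[16] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

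[17] Yu. Nesterov, M. J. Todd and Y. Ye, "Infeasible-start primal-dual methods and infeasibility detectors for nonlinear programming problems," *Mathematical Programming* 84 (1999). Statement numbers refer to the version of May 28, 1996.

[18] Yu. Nesterov and L. Tunçel, "Local superlinear convergence of polynomial-time interior-point methods for hyperbolicity cone optimization problems," *SIAM Journal on Optimization* 26 (2016).

[19] D. Papp and A. Varga, "Interior-point algorithms with full Newton steps for nonsymmetric convex conic optimization," arXiv:2502.16020.

[20] J. Renegar, "On the computational complexity of approximating solutions for real algebraic formulae," *SIAM Journal on Computing* 21 (1992).

[21] D. Scieur, A. d'Aspremont and F. Bach, "Regularized nonlinear acceleration," *Mathematical Programming* 179 (2020).

[22] A. Skajaa and Y. Ye, "A homogeneous interior-point algorithm for nonsymmetric convex conic optimization," *Mathematical Programming* 150 (2015).

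[23] J. Stoer, M. Wechs and S. Mizuno, "High order infeasible-interior-point methods for solving sufficient linear complementarity problems," *Mathematics of Operations Research* 23 (1998).

[24] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *Journal of the American Mathematical Society* 9 (1996).
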